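# The hybrid viscosity extragradient method for pointwise precompact families: a convergence criterion and larger step sizes without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid viscosity extragradient method of Ceng, Petruşel, Yao and Yao in a reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm, assuming that a common solution exists. The nonexpansive mappings of the scheme need only form a pointwise precompact family, and the resolvent parameters need only be bounded away from zero. Neither these data nor the weights have to converge or vary slowly. When the forward steps are nonexpansive and the identity and the resolvent together keep a positive weight, we give a necessary and sufficient condition for strong convergence under all admissible viscosity terms. In 2-uniformly smooth spaces, with enough relaxation, the result extends to a larger region of step sizes, where the extragradient mapping need not be nonexpansive. Outside the closure of that region the method can fail in the Euclidean plane.

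**Key Words and Phrases:** Viscosity method, system of variational inequalities, accretive operator, strictly convex space, Banach limit.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 47H06, 49J40.

## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $j$. Let $C\subset E$ be a nonempty closed convex set which is the range of a sunny nonexpansive retraction $\Pi_C$ of $E$. We write $F(T)$ for the fixed point set of a mapping $T$. Given $B_1,B_2:C\to E$ and $\rho,\eta>0$, the general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle \rho B_1y^*+x^*-y^*,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle \eta B_2x^*+y^*-x^*,j(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

This system was studied in Hilbert spaces by Ceng, Wang and Yao [11]. A pair solves (1.1) exactly when $y^*=\Pi_C(I-\eta B_2)x^*$ and $x^*$ is a fixed point of

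$$G:=\Pi_C(I-\rho B_1)\Pi_C(I-\eta B_2);$$

see [10, Lemma 2.7]. Let $A$ be an accretive operator with resolvents $J_r$, and let $S_n:C\to C$ be nonexpansive. To find a point of

$$\Omega:=\bigcap_{n\ge0}F(S_n)\cap F(G)\cap A^{-1}0,$$

we take a contraction $f:C\to C$ and weights $\lambda_n,\mu_n,\nu_n\ge0$ with sum $1$, and compute

$$\begin{cases}y_n=\Pi_C(x_n-\eta B_2x_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)\big[\lambda_n\Pi_C(y_n-\rho B_1y_n)+\mu_nS_nx_n+\nu_nJ_{r_n}x_n\big].\end{cases}\tag{1.2}$$

Ceng, Petruşel, Yao and Yao [10, Theorem 3.1] introduced this scheme with constant positive weights. Their space is strictly convex and 2-uniformly smooth with constant $c$, and $B_1,B_2$ are $\alpha$- and $\beta$-inverse-strongly accretive. Assuming $\Omega\ne\emptyset$ and a range condition on $A$, they proved strong convergence under the following conditions:

- (C1) $\rho\le\alpha/c^2$ and $\eta\le\beta/c^2$;
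- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C4) $r_n$ decreases to a positive limit;
- (C5) $\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty$ for bounded $D\subset C$, and $S=\lim S_n$ satisfies $F(S)=\bigcap F(S_n)$.

The summability condition comes from Aoyama, Kimura, Takahashi and Toyoda [1]. Together with (C4) it makes consecutive mappings in (1.2) close, so that Suzuki's lemma [18] applies. Mappings used in a periodic order can also be treated, under regularity conditions on $\{\alpha_n\}$; see Bauschke [6] and O'Hara, Pillay and Xu [14].

For mappings that change irregularly, the closest results we know are those of Aoyama and Toyoda [2, 3]. In [3] the mappings must form a strongly nonexpansive sequence and satisfy the NST condition, which concerns all bounded sequences of approximate fixed points. Uniform convexity is the usual source of strong nonexpansiveness. In the spaces of [10], even a single averaged mapping can lack this property (Example 3.5).

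Our aim is to treat irregular data without uniform convexity. We work in reflexive, strictly convex spaces with a uniformly Gâteaux differentiable norm, and assume that $\{S_nx\}$ is relatively compact for each $x$ and that $\inf r_n>0$. Under explicit conditions on the steps and weights, Theorem 3.1 characterizes convergence for all admissible $f$ and $\{\alpha_n\}$ by a condition on the residuals at individual points.

In the setting of [10] this has the following consequences. Condition (C3) can be deleted if $\alpha_n\to0$ is read as $\alpha_n/(1-\beta_n)\to0$. Condition (C4) reduces to $\inf r_n>0$, and pointwise convergence replaces the summability in (C5). Moreover, when $\beta_n$ is close enough to $1$, the step sizes may be taken anywhere in the region

$$\rho<\frac{2\alpha}{c^2},\qquad\Big(2-\frac{c^2\rho}{\alpha}\Big)\Big(2-\frac{c^2\eta}{\beta}\Big)>1.\tag{1.3}$$

In the Euclidean plane this region is optimal up to its boundary. Examples also show that neither precompactness nor strict convexity can be omitted. The main theorem of [3] requires no compactness and is not contained in ours.

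The proof does not begin by establishing $x_{n+1}-x_n\to0$. Instead, we show that the duality mapping is almost constant along suitable long stretches of the iteration. We then encode the whole sequence of mappings as one nonexpansive mapping in a Bochner space.

## 2. Preliminaries

An operator $A\subset E\times E$ is *accretive* if $\langle v-w,j(x-y)\rangle\ge0$ whenever $v\in Ax$ and $w\in Ay$. Its resolvents $J_r=(I+rA)^{-1}$ are nonexpansive and have fixed point set $A^{-1}0$. The resolvent identity gives

$$\|J_sx-J_rx\|\le|1-s/r|\,\|x-J_rx\|.\tag{2.1}$$

A mapping $B$ is *$\alpha$-inverse-strongly accretive* if $\langle Bx-By,j(x-y)\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y$ in its domain. Put

$$\phi(x,y)=\|x\|^2-2\langle x,jy\rangle+\|y\|^2\ge0 .$$

The norm is *uniformly Gâteaux differentiable* if and only if

$$\lim_{t\to0}\ \sup_{\|x\|\le R}|t|^{-1}\phi(x+th,x)=0,\qquad\forall h\in E,\ R>0.\tag{2.2}$$

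In that case $j$ is norm-to-weak* uniformly continuous on bounded sets. If $E$ is strictly convex, then $j$ is injective. If $E$ is 2-uniformly smooth, then it is reflexive and, by [20], there is $c>0$ with

$$\phi(x+h,x)\le2c^2\|h\|^2,\qquad\forall x,h\in E.\tag{2.3}$$

We use $c$ for any such constant, normalized as in [10, Proposition 2.2]. In a Hilbert space $c^2=1/2$.

Direct expansion gives

$$\|x\|^2-\|y\|^2=\phi(x,y)+2\langle x-y,jy\rangle\tag{2.4}$$

and, for a convex combination $z=\sum_lw_lz_l$,

$$\sum_lw_l\|z_l\|^2-\|z\|^2=\sum_lw_l\phi(z_l,z).\tag{2.5}$$

For vectors $g,h$ in any normed space and real numbers $a,b$ with $a+b>0$,

$$a\|g\|^2+b\|h\|^2\ge\frac{ab}{a+b}\|g+h\|^2.\tag{2.6}$$

Indeed, $as^2+bt^2-\frac{ab}{a+b}(s+t)^2=\frac{(as-bt)^2}{a+b}\ge0$ for real $s,t$. Take $s=\|g\|$, with $t=\|h\|$ if $ab\ge0$ and $t=-\|h\|$ otherwise, and use the triangle inequality.

A family $\mathcal F$ of self-mappings of $C$ is *pointwise precompact* if $\{Tx:T\in\mathcal F\}$ is relatively norm compact for each $x\in C$. If its members also have a common Lipschitz constant, then $\bigcup_{T\in\mathcal F}T(K)$ is relatively compact for every compact $K\subset C$.

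We call a family $\mathcal F$ of nonexpansive self-mappings of $C$ fixing $q$ *dually regular at $q$* if, for all $T_n\in\mathcal F$ and bounded $\{z_n\}\subset C$,

$$\|z_n-q\|-\|T_nz_n-q\|\to0\quad\Longrightarrow\quad j(z_n-q)-j(T_nz_n-q)\to0\ \text{ weakly*}.$$

This is a dual analogue of the strong nonexpansiveness of Bruck and Reich [9]. It is preserved by finite unions of families. It also passes to products of a bounded number of members, since the loss of distance at each factor is at most the total loss.

**Proposition 2.1.** (See [10, Proposition 2.3].) *A sunny nonexpansive retraction $\Pi_C$ of a smooth space satisfies*
$$\|\Pi_Cx-\Pi_Cy\|^2\le\langle x-y,j(\Pi_Cx-\Pi_Cy)\rangle.$$

**Lemma 2.2.** (Bruck [8].) *Let $E$ be strictly convex, and let $T_n:C\to C$, $n\ge0$, be nonexpansive with a common fixed point. Then $\sum_n2^{-n-1}T_n$ is nonexpansive, and its fixed point set is $\bigcap_nF(T_n)$.*

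The next lemma is standard convex analysis. Its second part is an inequality of Baillon–Haddad type [4].

**Lemma 2.3.** (i) *Under (2.2), if $\{x_n\}$ is bounded and $\phi(x_n,y_n)\to0$, then $jx_n-jy_n\to0$ in the weak-star topology. If $E$ is also strictly convex, then $\phi(x,y)>0$ for $x\ne y$.*

(ii) *Under (2.3), $\|jx-jy\|^2\le2c^2\phi(x,y)$.*

**Proof.** For $h\in E$ and $t\in\mathbb R$,
$$0\le\phi(x+th,y)=\phi(x,y)+2t\langle h,jx-jy\rangle+\phi(x+th,x).$$
For (i), let $n\to\infty$ and then $t\to0^\pm$. The second assertion of (i) follows from the injectivity of $j$. For (ii), bound the last term by (2.3) and minimize over $th$. $\square$

**Lemma 2.4.** *Assume (2.3). Let $B:C\to E$ be $\alpha$-inverse-strongly accretive and let $T=\Pi_C(I-\rho B)$, $\rho>0$. For $x,y\in C$, put $d=x-y$ and $d'=Tx-Ty$. Then*
$$2c^2\big(\|d\|^2-\|d'\|^2\big)\ge\Big(1-\frac{c^2\rho}{\alpha}\Big)\|jd-jd'\|^2 .$$

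**Proof.** With $v=Bx-By$, Proposition 2.1 gives
$$\langle d-d',jd'\rangle\ge\rho\langle v,jd'\rangle\ge\rho\alpha\|v\|^2-\rho\|v\|\,\|jd-jd'\|\ge-\frac{\rho}{4\alpha}\|jd-jd'\|^2 .$$
Now apply (2.4) and Lemma 2.3(ii). $\square$

We need the following known form of the theorem of Reich [15] and Takahashi and Ueda [19]. We recall its proof.

**Lemma 2.5.** *Let $E$ be reflexive and strictly convex and satisfy (2.2). Let $K\subset E$ be closed and convex. Let $M$ be accretive, with $D(M)\subset K\subset\bigcap_{t>0}R(I+tM)$ and $M^{-1}0\ne\emptyset$. For $u\in K$, the points $z_t=(I+tM)^{-1}u$ converge strongly, as $t\to\infty$, to the unique $Qu\in M^{-1}0$ such that*
$$\langle u-Qu,j(p-Qu)\rangle\le0,\qquad\forall p\in M^{-1}0.\tag{2.7}$$
*The mapping $Q$ is nonexpansive. In particular, this applies to $M=I-T$ when $T:K\to K$ is nonexpansive and has a fixed point.*

**Proof.** Adding two inequalities of the form (2.7) gives uniqueness and nonexpansiveness. For $p\in M^{-1}0$, accretivity gives $\langle u-z_t,j(z_t-p)\rangle\ge0$, that is,
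$$\|z_t-p\|^2\le\langle u-p,j(z_t-p)\rangle.\tag{2.8}$$
Hence $\{z_t\}$ is bounded. With $P=(I+M)^{-1}$, we have $\|z_t-Pz_t\|\le\|u-z_t\|/t\to0$.

Let $t_n\to\infty$, and let $\psi(y)$ be the limit of $\|z_{t_n}-y\|^2$ along a free ultrafilter. The minimizers of $\psi$ on $K$ form a nonempty closed convex set invariant under $P$. This set has a unique point $z$ nearest to a given zero of $M$. Therefore $Pz=z$, and $z\in M^{-1}0$.

From $\psi(z+s(u-z))\ge\psi(z)$ for $0<s<1$ and (2.2), the ultrafilter limit of $\langle u-z,j(z_{t_n}-z)\rangle$ is at most $0$. By (2.8), a subsequence of $\{z_{t_n}\}$ converges to $z$. Passing to the limit in $\langle u-z_t,j(z_t-p)\rangle\ge0$ shows that $z$ satisfies (2.7). Uniqueness now gives convergence of the whole curve. $\square$

**Lemma 2.6.** *Let $E$ be reflexive and strictly convex and satisfy (2.2). For every probability measure $\pi$, the Bochner space $X=L^2(\pi;E)$ has the same three properties, and its duality mapping acts pointwise.*

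**Proof.** Reflexivity is classical [12]. Strict convexity follows by integrating the strictly convex function $\|\cdot\|^2$. For the remaining assertions it suffices to show that, for fixed $h\in X$,
$$\int|t|^{-1}\phi\big(z(\omega)+th(\omega),z(\omega)\big)\,d\pi\to0\qquad(t\to0),$$
uniformly for $\|z\|_X\le R$.

For $|t|\le1$ the integrand is at most $\|h(\omega)\|(4\|z(\omega)\|+\|h(\omega)\|)$. The set $Z=\{\|z(\omega)\|>N\}$ has measure at most $R^2/N^2$. It contributes at most $(4R+\|h\|_X)\|h1_Z\|_X$, which is uniformly small for large $N$. Outside $Z$ the integrand is at most $\sup_{\|x\|\le N}|t|^{-1}\phi(x+th(\omega),x)$. The integral of this bound tends to $0$ by (2.2) and dominated convergence. $\square$

The following proposition is our main tool. It is a nonautonomous version of the Banach limit inequality of Shioji and Takahashi [17]. The passage to a shift on a space of limiting systems is borrowed from the theory of nonautonomous differential equations; see Sell [16].

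**Proposition 2.7.** *Let $E$ be reflexive and strictly convex and satisfy (2.2). Let $\{T_i\}_{i\ge0}$ be a pointwise precompact sequence of nonexpansive self-mappings of $C$, with common fixed point set $F$. Let $q\in F$ and $u\in C$ satisfy $\langle u-q,j(p-q)\rangle\le0$ for all $p\in F$. Suppose that for each $y\in C\setminus F$ there is $L\ge1$ with*
$$\limsup_{i\to\infty}\|T_{i+L-1}\cdots T_iy-q\|<\|y-q\|.\tag{2.9}$$
*If $\{w_i\}\subset C$ is bounded and $\|w_{i+1}-T_iw_i\|\to0$, then every Banach limit satisfies*
$$\operatorname{LIM}_i\,\langle u-q,j(w_i-q)\rangle\le0 .$$

**Proof.** Let $\Sigma$ be the compact space of free ultrafilters on $\mathbb N$. The shift induces a homeomorphism $\tau$ of $\Sigma$, with $\lim_{i\to\tau\omega}a_i=\lim_{i\to\omega}a_{i+1}$ for bounded real sequences. By the Riesz theorem there is a $\tau$-invariant Radon probability measure $\pi$ on $\Sigma$ such that
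$$\operatorname{LIM}_ia_i=\int_\Sigma\lim_{i\to\omega}a_i\,d\pi(\omega).$$

By precompactness, $T_\omega y:=\lim_{i\to\omega}T_iy$ exists in norm. It is continuous in $\omega$ and nonexpansive in $y$. Let $\mathcal C$ be the closed convex set of $C$-valued elements of $X=L^2(\pi;E)$, and define
$$(\mathcal Tz)(\tau\omega)=T_\omega z(\omega),\qquad z\in\mathcal C.$$
Approximation by $C$-valued simple functions shows that $\mathcal Tz$ is strongly measurable. Since $\pi$ is invariant, $\mathcal T$ is a nonexpansive self-mapping of $\mathcal C$. It fixes the constant function $q$.

Suppose that $\mathcal Tz=z$. For almost every $\omega$ and all $L$,
$$z(\tau^L\omega)=\lim_{i\to\omega}T_{i+L-1}\cdots T_i\,z(\omega).$$
Thus $\|z(\tau^L\omega)-q\|\le\|z(\omega)-q\|$. The two sides have the same integral, so they agree almost everywhere, for all $L$. By (2.9), $z(\omega)\in F$ almost everywhere. Consequently
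$$\int\langle u-q,j(z(\omega)-q)\rangle\,d\pi\le0,\qquad\forall z\in F(\mathcal T).$$
By Lemmas 2.5 and 2.6, the solutions $z_t\in\mathcal C$ of $z_t+t(z_t-\mathcal Tz_t)=u$ therefore converge in $X$ to the constant $q$ as $t\to\infty$.

For $y\in E$ and $z\in X$, put
$$\psi_\omega(y)=\lim_{i\to\omega}\|w_i-y\|^2,\qquad\Psi(z)=\int\psi_\omega(z(\omega))\,d\pi .$$
The function $\psi_\omega(y)$ is jointly continuous, $\Psi$ is convex, and $\Psi^{1/2}$ is 1-Lipschitz. For $y\in C$,
$$\psi_{\tau\omega}(T_\omega y)=\lim_{i\to\omega}\|T_iw_i-T_iy\|^2\le\psi_\omega(y).$$
Hence $\Psi(\mathcal Tz)\le\Psi(z)$ on $\mathcal C$.

Since $\mathcal Tz_t=z_t-t^{-1}(u-z_t)$, convexity gives $\Psi(z_t+s(u-z_t))\ge\Psi(z_t)$ for all $s>0$. Letting $t\to\infty$, we obtain
$$\operatorname{LIM}_i\|w_i-q-s(u-q)\|^2\ge\operatorname{LIM}_i\|w_i-q\|^2 .$$
Subtract the right side, divide by $s$, and let $s\to0^+$ using (2.2). $\square$

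## 3. Main results

Given $\{\beta_n\}\subset[0,1)$, we call $\{\alpha_n\}$ *admissible* if
$$0<\alpha_n\le1-\beta_n,\qquad\frac{\alpha_n}{1-\beta_n}\to0,\qquad\sum_n\alpha_n=\infty .$$
When $\sup\beta_n<1$, the last two requirements are just (C2). For a finite interval $I$ of nonnegative integers and $y\in C$, put
$$\ell(I)=\sum_{n\in I}(1-\beta_n),\qquad e_n(y)=\lambda_n\|y-Gy\|+\mu_n\|y-S_ny\|+\nu_n\|y-J_{r_n}y\|.$$

We consider two alternative hypotheses on the steps.

- **(G1)** The mappings $I-\rho B_1$ and $I-\eta B_2$ are nonexpansive. In this case put $\chi=0$.
- **(G2)** The space satisfies (2.3), the mappings $B_1,B_2$ are $\alpha$- and $\beta$-inverse-strongly accretive, and the numbers $a=1-c^2\rho/\alpha$ and $b=1-c^2\eta/\beta$ satisfy $ab<0$ and $(1+a)(1+b)>1$. In this case put $\chi=-ab/(a+b+ab)$.

In the setting of [10], (C1) implies (G1), by (2.3). Every pair in (1.3) that violates (C1) satisfies (G2).

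**Theorem 3.1.** *Let $E$ be a reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm. Let $C\subset E$ be nonempty, closed and convex, with a sunny nonexpansive retraction $\Pi_C:E\to C$. Let $A$ be accretive, with $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$. Let $\{S_n\}$ be a pointwise precompact sequence of nonexpansive self-mappings of $C$. Assume that $\Omega\ne\emptyset$ and that (G1) or (G2) holds.*

*Let $\inf r_n>0$, let $\lambda_n,\mu_n,\nu_n\ge0$ have sum $1$, and let $\beta_n\in[0,1)$ satisfy $\sum(1-\beta_n)=\infty$ and*
$$\liminf_{n\to\infty}\Big[\beta_n+(1-\beta_n)\Big(\frac{\nu_n}{2}-\chi\lambda_n\Big)\Big]>0.\tag{3.1}$$
*Then the following statements are equivalent.*

(a) *For every contraction $f:C\to C$, every $x_0\in C$ and every admissible $\{\alpha_n\}$, the sequence $\{x_n\}$ in (1.2) converges strongly to a point of $\Omega$.*

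(b) *For each $y\in C\setminus\Omega$ there are $L,\delta>0$ such that*
$$\sum_{n\in I}(1-\beta_n)e_n(y)\ge\delta\quad\text{for every finite interval }I\text{ with }\ell(I)\ge L.$$

*When they hold, the limit $x^*$ is the unique point of $\Omega$ with*
$$\langle(I-f)x^*,j(x^*-p)\rangle\le0,\qquad\forall p\in\Omega.\tag{3.2}$$
*Moreover, $y_n\to y^*=\Pi_C(I-\eta B_2)x^*$, and $(x^*,y^*)$ solves (1.1).*

**Proof.** Put $W_n=\lambda_nG+\mu_nS_n+\nu_nJ_{r_n}$. By (2.1), $J_rx$ is continuous in $r>0$, and by Lemma 2.5 it converges as $r\to\infty$. Since $\inf r_n>0$, the families $\{J_{r_n}\}$ and $\{W_n\}$ are pointwise precompact.

Set $\sigma=\chi/(1+\chi)\in[0,1)$. Under (G2), $\sigma=-ab/(a+b)$. The proof has six steps.

**Step 1.** *We estimate the relaxations of $W_n$.* The computation carries the Hilbert space calculus of conically averaged mappings [5] over to increments of $j$.

Let $V=(1-s)I+sW_n$ with $s\in[0,1]$. For $x,y\in C$ put $d=x-y$. Let $d_G,d_J,d^+$ be the differences of the images of $x,y$ under $G,J_{r_n},V$, respectively. Accretivity and (2.4) give $\|d\|^2-\|d_J\|^2\ge\phi(d,d_J)$. Hence, by (2.5) and the nonexpansiveness of $S_n$,

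$$\begin{aligned}\|d\|^2-\|d^+\|^2\ge{}&(1-s)\phi(d,d^+)+s\nu_n\big[\phi(d,d_J)+\phi(d_J,d^+)\big]\\&+s\lambda_n\big[\|d\|^2-\|d_G\|^2+\phi(d_G,d^+)\big].\end{aligned}\tag{3.3}$$

Under (G1) the last bracket is nonnegative. Under (G2), apply Lemma 2.4 to both factors of $G$ and then use (2.6). This gives
$$2c^2\big(\|d\|^2-\|d_G\|^2\big)\ge-\sigma\|jd-jd_G\|^2.\tag{3.4}$$
Insert (3.4) and Lemma 2.3(ii) into (3.3), and use (2.6) with the pairs $(1,1)$ and $(-\sigma,1)$. We obtain, under (G2),
$$2c^2\big(\|d\|^2-\|d^+\|^2\big)\ge\kappa_n(s)\|jd-jd^+\|^2,\qquad\kappa_n(s):=1-s\Big(1-\frac{\nu_n}2+\chi\lambda_n\Big).\tag{3.5}$$

In either case, $V$ is nonexpansive whenever $\kappa_n(s)\ge0$. In particular, with $\theta=1/(1+\chi)$, the mappings
$$U_n=(1-\theta)I+\theta W_n$$
are nonexpansive. It follows that $W_n$ is $(1+2\chi)$-Lipschitz.

Next fix $y\in C$ and $p\in\Omega$. For $T\in\{G,S_n,J_{r_n}\}$, identity (2.4) gives
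$$2\langle y-Ty,j(y-p)\rangle\ge(1-\sigma)\phi(Ty-p,y-p).$$
For $T=G$ under (G2), this uses (3.4) and Lemma 2.3(ii). All the points $Ty$ lie in one compact set, and the continuous function $v\mapsto\phi(v-p,y-p)$ vanishes only at $y$. Thus for each $\varepsilon>0$ there is $M_\varepsilon>0$, depending on $y,p$ but not on $n$, such that
$$e_n(y)\le\varepsilon+M_\varepsilon\langle y-W_ny,j(y-p)\rangle.\tag{3.6}$$

**Step 2.** *We rewrite the scheme and identify $x^*$.* Let $f$ have contraction coefficient $k<1$, and let $\{\alpha_n\}$ be admissible. Discard finitely many indices, keeping the same set $\Omega$; this preserves (b) if it holds. We may then assume that $\alpha_n\le(1-\beta_n)/2$ and, by (3.1), that $\kappa_n(1-\beta_n)\ge\kappa>0$ for all $n$. The scheme becomes
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)V_nx_n,\qquad V_n=(1-s_n)I+s_nW_n,\qquad s_n=\frac{1-\alpha_n-\beta_n}{1-\alpha_n}.\tag{3.7}$$
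Here $(1-\beta_n)/2\le s_n\le1-\beta_n$. Hence $\kappa_n(s_n)\ge\kappa$, and $V_n$ is nonexpansive. For $p\in\Omega$, induction gives
$$\|x_n-p\|\le\max\Big\{\|x_0-p\|,\frac{\|f(p)-p\|}{1-k}\Big\}.$$
So $\|x_{n+1}-V_nx_n\|\le R\alpha_n$ for some $R$, and
$$\|x_n-V_{n-1}\cdots V_mx_m\|\le R\,\ell([m,n))\sup_{i\ge m}\frac{\alpha_i}{1-\beta_i},\qquad m\le n.\tag{3.8}$$

From here through Step 5 we assume (b). If $V_ny=y$ for all $n$, then $e_n(y)=0$ for all $n$ by (3.6), and so $y\in\Omega$. Thus $\Omega=\bigcap F(V_n)$. Lemmas 2.2 and 2.5 provide a nonexpansive $Q:C\to\Omega$ characterized by (2.7). The unique fixed point $x^*$ of the contraction $Qf$ is the unique solution of (3.2). Put $u=f(x^*)$.

**Step 3.** *For each $M>0$, the family*
$$\mathcal P_M=\{V_{n-1}\cdots V_m:\ m\le n,\ \ell([m,n))\le M\}$$
*is dually regular at $x^*$ and pointwise precompact.*

First, $\{V_n\}$ is dually regular at $x^*$. Under (G2) this follows from (3.5). Under (G1) we have $1-s_n+s_n\nu_n/2\ge\kappa$, so each $n$ satisfies $1-s_n\ge\kappa/2$ or $s_n\nu_n\ge\kappa$. In both cases (3.3) and Lemma 2.3(i) apply.

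Call $V_n$ *short* if $s_n\le\theta/2$, and note that $V_n=(1-s_n/\theta)I+(s_n/\theta)U_n$. By induction, a product of short factors with $\sum s_n\le M$ has the form $tI+(1-t)N$. Here $N$ is nonexpansive and fixes $x^*$, and
$$t=\prod(1-s_n/\theta)\ge4^{-M/\theta}.$$
By (2.5) and Lemma 2.3(i), these products form a dually regular family. A member of $\mathcal P_M$ has at most $2M/\theta$ factors that are not short. It is therefore a product of at most $4M/\theta+1$ members of two dually regular families. This proves the first assertion.

For the second, fix $y\in C$ and define
$$K_0=\{y\},\qquad K_{h+1}=\overline{\operatorname{co}}\Big(\{y\}\cup\bigcup_nW_n(K_h)\Big).$$
These sets are compact by Mazur's theorem. Given $m$, put $v_n=V_{n-1}\cdots V_my$ for $n\ge m$. Define successive approximations by $v_n^0=y$ and
$$v_m^{h+1}=y,\qquad v_{n+1}^{h+1}=(1-s_n)v_n^{h+1}+s_nW_nv_n^h .$$
Then $v_n^h\in K_h$, and
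$$\|v_n-v_n^{h+1}\|\le(1+2\chi)\sum_{m\le i<n}s_i\|v_i-v_i^h\|.$$
If $\ell([m,n))\le M$, iterating this estimate yields
$$\operatorname{dist}(v_n,K_h)\le2\|y-x^*\|\,\frac{((1+2\chi)M)^h}{h!}.$$
The bound is independent of $m,n$ and tends to $0$ as $h\to\infty$. Hence $\{Py:P\in\mathcal P_M\}$ is totally bounded.

**Step 4.** *We apply Proposition 2.7 to blocks of the iteration.* Choose $0=n_0<n_1<\cdots$ with $1\le\ell([n_i,n_{i+1}))\le2$, and put
$$T_i=V_{n_{i+1}-1}\cdots V_{n_i},\qquad w_i=x_{n_i}.$$
The sequence $\{T_i\}$ is pointwise precompact by Step 3. By (3.8), $\|w_{i+1}-T_iw_i\|\to0$.

Let $y\in C\setminus\Omega$, and take $L,\delta$ from (b), with $L$ an integer. Suppose that, along a subsequence of indices $i$,
$$\|T_{i+L-1}\cdots T_iy-x^*\|\to\|y-x^*\|.$$
Put $I_i=[n_i,n_{i+L})$, so that $L\le\ell(I_i)\le2L$. For $n_i\le n\le n_{i+L}$ put $v_{i,n}=V_{n-1}\cdots V_{n_i}y$.

For any choice of $n=n(i)$ in this range, $\|v_{i,n}-x^*\|\to\|y-x^*\|$. By Step 3, the points $v_{i,n}$ lie in a compact set and $j(v_{i,n}-x^*)\to j(y-x^*)$ weakly*. Since $j$ is injective, their only cluster point is $y$. Consequently $\max_n\|v_{i,n}-y\|\to0$.

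Sum the identities $v_{i,n+1}-v_{i,n}=s_n(W_nv_{i,n}-v_{i,n})$ over $I_i$. The uniform Lipschitz bound on $W_n$ gives
$$\sum_{n\in I_i}s_n(y-W_ny)\to0 .$$
By (b) and (3.6), it follows that
$$\frac\delta2\le\sum_{n\in I_i}s_ne_n(y)\le2L\varepsilon+o(1),$$
which is impossible for small $\varepsilon$.

Thus (2.9) holds with $q=x^*$ for every $y\in C\setminus\Omega$. In particular, $\bigcap F(T_i)=\Omega$. Put $h_n=\langle u-x^*,j(x_n-x^*)\rangle$. Proposition 2.7 gives
$$\operatorname{LIM}_ih_{n_i}\le0\quad\text{for every Banach limit}.\tag{3.9}$$

**Step 5.** *We prove that $x_n\to x^*$.* The choice of subsequence below is in the spirit of Maingé [13]. Put $\Delta_n=\|x_n-x^*\|^2$. By (3.7),
$$\|x_{n+1}-x^*-\alpha_n(u-x^*)\|\le(1-(1-k)\alpha_n)\|x_n-x^*\|.$$
Together with (2.4), this gives
$$\Delta_{n+1}\le(1-(1-k)\alpha_n)\Delta_n+2\alpha_nh_{n+1}.\tag{3.10}$$

Suppose that $\Delta:=\limsup\Delta_n>0$, and put $\gamma=(1-k)\Delta/8$. For each $\varepsilon\in(0,\Delta/2)$, infinitely many $n$ satisfy both $\Delta_n>\Delta-\varepsilon$ and $h_n\ge\gamma$. Indeed, otherwise (3.10) would give
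$$(\Delta_{n+1}-\Delta+\varepsilon)_+\le(1-(1-k)\alpha_n)(\Delta_n-\Delta+\varepsilon)_+$$
for large $n$, and $\sum\alpha_n=\infty$ would force $\limsup\Delta_n\le\Delta-\varepsilon$. Hence there are $m_l\to\infty$ with $\Delta_{m_l}\to\Delta$ and $h_{m_l}\ge\gamma$.

Define $i_l$ by $n_{i_l}\le m_l<n_{i_l+1}$, and fix an integer $g\ge0$. By (3.8), for large $l$ there is $P_l\in\mathcal P_{2g+2}$ such that
$$\|x_{m_l}-P_lw_{i_l-g}\|\to0 .$$
Thus $\|P_lw_{i_l-g}-x^*\|^2\to\Delta$, while $\limsup_l\|w_{i_l-g}-x^*\|^2\le\Delta$. Since $P_l$ is nonexpansive and fixes $x^*$,
$$\|w_{i_l-g}-x^*\|-\|P_lw_{i_l-g}-x^*\|\to0 .$$
Dual regularity and the uniform continuity of $j$ now give $h_{n_{i_l-g}}-h_{m_l}\to0$.

This holds for every fixed $g$. Hence there are arbitrarily long intervals of indices $i$ on which $h_{n_i}\ge\gamma/2$. An ultrafilter limit of the averages over these intervals is a Banach limit that violates (3.9).

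Therefore $x_n\to x^*$. The mapping $\Pi_C(I-\eta B_2)$ is Lipschitz, so $y_n\to y^*$. Since $Gx^*=x^*$, the pair $(x^*,y^*)$ solves (1.1).

**Step 6.** *We prove that (a) implies (b).* Suppose that (b) fails at some $y\in C\setminus\Omega$. Taking very long intervals and deleting initial portions, we find successive disjoint intervals $I_1,I_2,\dots$ with
$$\ell(I_m)\ge m(m+1),\qquad\sum_{n\in I_m}(1-\beta_n)e_n(y)\le\frac1m .$$
Put $N_0=0$ and $N_m=1+\max I_m$. Let $\alpha_n=(1-\beta_n)/(m+1)$ for $N_{m-1}\le n<N_m$. This sequence is admissible.

Take $f\equiv y$. By the first part of Step 2, which does not use (b), $\{x_n\}$ is bounded and
$$\|x_{n+1}-y\|\le(1-\alpha_n)\|x_n-y\|+(1-\beta_n)e_n(y)$$
for large $n$. Therefore, for large $m$,
$$\|x_{N_m}-y\|\le e^{-m}\sup_n\|x_n-y\|+\frac1m .$$
So $\{x_n\}$ has the cluster point $y\notin\Omega$, and (a) fails. $\square$

The first corollary contains [10, Theorem 3.1].

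**Corollary 3.2.** *Let $E$ be strictly convex and 2-uniformly smooth, and let $C,\Pi_C,A$ be as in Theorem 3.1. Let $B_1,B_2$ be $\alpha$- and $\beta$-inverse-strongly accretive. Suppose that the nonexpansive mappings $S_n:C\to C$ converge pointwise to $S$, that $F(S)=\bigcap F(S_n)$, and that $\Omega\ne\emptyset$. Let $\lambda_n,\mu_n,\nu_n$ and $r_n$ be bounded away from $0$, let $\beta_n\in[0,1)$, and let $\{\alpha_n\}$ be admissible. Assume either (C1), or (1.3) together with $\beta_n\to1$.*

*Then, for every contraction $f$ and every $x_0\in C$, the pairs $(x_n,y_n)$ converge strongly to a solution $(x^*,y^*)$ of (1.1), where $x^*\in\Omega$ satisfies (3.2).*

**Proof.** A pointwise convergent sequence is pointwise precompact, and (3.1) holds in both cases. Let $r=\inf r_n$. By (2.1),
$$\|y-J_ry\|\le2\|y-J_{r_n}y\|.$$
If $e_n(y)\to0$ along a subsequence, then $Gy=Sy=J_ry=y$, so $y\in\Omega$. Thus $\liminf e_n(y)>0$ outside $\Omega$, which implies (b). $\square$

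The next corollary handles an arbitrary countable family and evaluates only one of its members at each step. The order of evaluation is of the kind considered by Browder [7].

**Corollary 3.3.** *Let $E,C,\Pi_C,A$ be as in Theorem 3.1, and assume (G1). Let $T_i:C\to C$, $i\ge0$, be nonexpansive, with $\bigcap F(T_i)\cap F(G)\cap A^{-1}0\ne\emptyset$. Suppose that each index recurs in the sequence $\{i(n)\}$ with bounded gaps, where the bound may depend on the index. Choose $\varepsilon_i\in(0,1]$ with $\varepsilon_i\to0$, and put*
$$S_n=(1-\varepsilon_{i(n)})I+\varepsilon_{i(n)}T_{i(n)}.$$
*Let $\lambda_n,\mu_n,\nu_n$ and $r_n$ be bounded away from $0$, and let $\beta_n\ge0$ with $\sup\beta_n<1$. Then statement (a) and the final conclusions of Theorem 3.1 hold. For a finite family one may take all $\varepsilon_i=1$.*

**Proof.** Because the $T_i$ have a common fixed point, $\{T_ix\}$ is bounded for each $x$. Hence $x+\varepsilon_i(T_ix-x)\to x$, and $\{S_n\}$ is pointwise precompact. If $y\notin\Omega$, then $e_n(y)$ is bounded away from $0$ on a set of indices with bounded gaps. This gives (b). $\square$

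We finish with two examples. The first shows that, for $c^2=1/2$, Corollary 3.2 fails for every pair of step sizes outside the closure of (1.3). We do not decide the boundary case, except at the point $a=b=0$, which is covered by (C1).

**Example 3.4.** Let $E=\mathbb C$ be the Euclidean plane, and put $a=1-\rho/(2\alpha)$, $b=1-\eta/(2\beta)$. Outside the closure of (1.3), the quadratic form $a\varphi^2+b\psi^2+(\varphi+\psi)^2$ takes negative values. By Taylor's formula there are small $\varphi,\psi$ with $\sin(\varphi+\psi)\ne0$ such that
$$\zeta=(1-a+a\cos\varphi)(1-b+b\cos\psi)e^{i(\varphi+\psi)}$$
has real part greater than $1$.

Let $H_1$ be the closed half-plane bounded by $\mathbb Re^{i(\varphi+\psi)}$ that contains $1$. Choose $y^*\in\operatorname{int}H_1\setminus\mathbb Re^{i\psi}$. Let $H_2$ be the closed half-plane bounded by $y^*+\mathbb Re^{i\psi}$ that contains $0$. Put $C=H_1\cap H_2$, and let $u_1,u_2$ be the outer unit normals of $H_1,H_2$. Define $B_1,B_2$ by
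$$\begin{aligned}(I-\eta B_2)x&=y^*+u_2+\big(b+(1-b)e^{i\psi}\big)x,\\(I-\rho B_1)y&=u_1+\big(a+(1-a)e^{i\varphi}\big)(y-y^*).\end{aligned}$$
The linear parts of $B_1,B_2$ are $(1-e^{i\varphi})/(2\alpha)$ and $(1-e^{i\psi})/(2\beta)$. So they are $\alpha$- and $\beta$-inverse-strongly accretive.

For small real $z\ge0$, the two projections in $Gz$ are the orthogonal projections onto $\partial H_2$ and $\partial H_1$. Hence $Gz=\zeta z$. Fix such a $z>0$ in the interior of $C$. For small $\varepsilon>0$, the point $w=z-\varepsilon(Gz-z)$ lies in $C$ and satisfies $|w|<|z|$.

Put $S_nx=\Pi_C(wx/z)$ and $A=0$ on $C$. Then $\Omega=\{0\}$. Take constant positive weights with $\lambda=\varepsilon\mu$, so that $W_nz=z$. With $f\equiv z$ and $x_0=z$, we get $x_n=z\notin\Omega$ for all $n$, whatever $\alpha_n$ and $\beta_n$ are.

**Example 3.5.** Neither strict convexity nor precompactness can be omitted from Theorem 3.1. Take $C=E$, $A=B_1=B_2=0$, $\beta_n=1/2$ and $\lambda_n=\mu_n=\nu_n=1/3$. Let $N$ be the norm on $\mathbb R^2$ whose unit ball is the sum of $\{0\}\times[-1,1]$ and the Euclidean unit disc:
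$$N(s,t)=\begin{cases}|s|,&|t|\le|s|,\\ (s^2+t^2)/(2|t|),&|t|>|s|.\end{cases}$$
The gradient of $N^2$ is Lipschitz, so this norm is 2-uniformly smooth.

(i) In $(\mathbb R^2,N)$, let $S_n(s,t)=s(1,(-1)^n)$. Then $\Omega=\{0\}$, statement (b) holds, and so do all the hypotheses except strict convexity. With $f\equiv x_0=(1,0)$, the first coordinate of $x_n$ is always $1$.

(ii) For $m\ge2$, put
$$N_m(s,t)^2=\Big(1-\frac1m\Big)N(s,t)^2+\frac{s^2+t^2}{2m}.$$
Let $E$ be the $\ell^2$-sum of $\mathbb R$ and the planes $(\mathbb R^2,N_m)$. This space is strictly convex and 2-uniformly smooth. Write $x=(\xi,(s_m,t_m)_m)$, and let $e$ be the unit vector of the first summand. Put $g_m(x)=(\xi+s_m)/2$. Let $v_m^\pm$ be the sum of $e$ and the vector $(1,\pm1)$ of the $m$th plane.

Split the indices into successive blocks of lengths $2m$, $m\ge2$. On the $m$th block set
$$\alpha_n=\frac1m,\qquad S_nx=\Big(1-\frac1m\Big)g_m(x)v_m^\pm,$$
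where the sign is that of $(-1)^n$. Since $\|v_m^\pm\|=\sqrt2$ and $\|g_m\|\le(2(1-1/m))^{-1/2}$, each $S_n$ is a contraction, and $\Omega=\{0\}$. Also $\|v_m^+-v_m^-\|\ge1$, so $\|S_{2n}x\|\le\sqrt2\,\|S_{2n}x-S_{2n+1}x\|$. This gives the uniform error bound
$$\|x\|\le3\big(\|x-S_{2n}x\|+\|x-S_{2n+1}x\|\big),$$
which implies (b).

Now take $f\equiv e$ and $x_0=0$. The coordinates $\xi,s_m$ of the iterates stay nonnegative, and on the $m$th block
$$g_m(x_{n+1})\ge\frac1{2m}+\Big(1-\frac2m\Big)g_m(x_n).$$
At the end of each block, therefore, $g_m(x_n)\ge(1-\exp(-4))/4$. Thus $x_n\not\to0$, although every hypothesis except precompactness holds.

Finally, in the same space, let $S$ fix $e$ and act in the $m$th plane by $(s,t)\mapsto(1-1/m)s(1,1)$. This linear mapping is nonexpansive. On the vectors $(1,-1)$ of the successive planes, $(I+S)/2$ decreases the norm by amounts tending to $0$, while its displacements stay bounded away from $0$. So this averaged mapping is not strongly nonexpansive.
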